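# Predicting Features of Quantum Channels from the Fewest Possible Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical shadow of a quantum channel is a classical record, acquired before any input or observable is specified, that predicts how the channel responds to many inputs. We determine the cost of acquiring one. For an arbitrary channel with input dimension $d$, predicting $M\le e^{cd}$ output fidelities to accuracy $\epsilon$ takes
$$\Theta\big(ds+(d^2s)^{2/3}\big)\ \text{queries},\qquad s=\log(2M)/\epsilon^2 .$$
The resulting exponent $4/3$ lies strictly between the linear cost for unitary channels and the quadratic cost of existing process shadows. A non-adaptive protocol attains this rate, and we prove that no adaptive protocol with unlimited quantum memory improves on it. We also find the optimal cost when only $t$ queries can be processed coherently. The lower bounds rest on a dimension-free inequality: near the completely depolarizing channel, $N$ adaptive queries yield total classical Fisher information $O(N^{3/2})$.

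## I. Introduction and Main Results

### A. Motivation

Gates, memories, transmission lines and detectors are all quantum channels. To characterize such a device is to be able to predict what it will do to inputs that have not been tried. Process tomography achieves this, but needs $\Theta(d^4/\epsilon^2)$ uses of a channel on a $d$-dimensional system [18, 19].

For states, Huang and Kueng showed that prediction can be much cheaper than reconstruction [1, 2]. Their *classical shadows* predict $M$ observables with $\mathrm{tr}(O^2)\le B$ from order $B\log(M)/\epsilon^2$ copies, even though the observables are chosen after the measurements. In their outlook they asked whether channels also have compressed classical sketches that predict their action on exponentially many inputs.

Two partial answers are known. State shadows of the Choi state work for every channel, at a cost of order $d^2$ [3, 4]. For unitary channels, order $d$ queries are necessary and sufficient at fixed accuracy [5, 6]. The optimal cost for general, noisy channels has remained open.

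The difficulty is that a channel can be interrogated in many more ways than a state. An experimenter can repeat a promising input, entangle the inputs of different queries, and feed earlier outputs coherently into later inputs. Lower bounds for copies of the Choi state say nothing about these strategies.

We show that the optimal cost is of order $d^{4/3}$, and that all these strategies together gain at most a constant factor. The upper bound comes from applying a known collective measurement to Choi states. Our main contribution is the matching lower bound.

### B. The procedure

Let $\mathcal E$ be a channel between multi-qubit systems, with input dimension $d$ and output dimension $m\ge2$. Put $D=dm$. Its Choi matrix is $J=\sum_{ij}|i\rangle\langle j|\otimes\mathcal E(|i\rangle\langle j|)$.

A *feature* is specified by an input state $\sigma$, possibly entangled with a reference, and an observable with $\|O\|_\infty\le1$. Its value is linear in $J$:
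$$\mathrm{tr}\big[O\,(\mathrm{id}\otimes\mathcal E)(\sigma)\big]=\mathrm{tr}(XJ).\tag{1}$$
Here $X$ is the unique matrix for which (1) holds for all linear maps $\mathcal E$. We call $\mathrm{tr}(X^2)$ the *size* of the feature. A *product feature* uses no reference, so $X=\sigma^T\otimes O$ and its size is at most $\mathrm{tr}(O^2)$.

*Data acquisition phase.* One query prepares one copy of the Choi state $\rho=J/d$. We measure these copies in $K$ batches of $t$, so that $N=Kt$. Each batch returns a Young diagram with some number $\ell$ of rows, together with a $D\times\ell$ matrix $G$. The measurement, defined in Appendix A, is a Gaussian version of the one introduced by Pelecanos, Spilecki, Tang and Wright [9].

*Prediction phase.* The outcomes are combined linearly.

> **Algorithm 1.** *Prediction from a channel shadow.*
> 1. Load the outcomes $(\ell_1,G_1),\dots,(\ell_K,G_K)$.
> 2. Set $\hat J=\frac dN\sum_{k=1}^K\big(G_kG_k^\dagger-\ell_k\mathbb I\big)$.
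> 3. For each requested feature $X_i$, output $\mathrm{tr}(X_i\hat J)$.

### C. Rigorous performance guarantees

A protocol has *coherence length* $t$ if it works in rounds of at most $t$ queries and carries only classical data from one round to the next. The value $t=\infty$ imposes no restriction. Define
$$N_\star=ds+(d^2Bs)^{2/3}+\frac{d^2Bs}{\sqrt t},\qquad s=\frac{\log(2M)}{\epsilon^2}.\tag{2}$$

**Theorem 1 (informal version).** *Order $N_\star$ queries with coherence length $t$ suffice to predict any $M$ features of size at most $B$ to accuracy $\epsilon$.*

The bound does not depend on the output dimension. When $t\ge\log(2M)$, the shadow fits into $O(N_\star\log D)$ bits, whereas $J$ has $D^2$ entries. Appendix A contains the precise statement and proof.

### D. Illustrative example applications

*Output fidelities.* The quantity $\langle\phi|\mathcal E(|\psi\rangle\langle\psi|)|\phi\rangle$ is a feature of size one. At fixed accuracy, $O(d^{4/3}\log^{2/3}M)$ queries predict any $2\le M\le2^d$ such fidelities. Clifford shadows of the Choi state use order $d^2\log M$.

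*Detectors.* A two-outcome detector is a channel with a one-bit output. Its click probabilities on states chosen later can be predicted at the same cost, although the detector has $d^2$ parameters.

*All inputs at once.* For $m=d$, order $d^3/\epsilon^2+d^{10/3}/\epsilon^{4/3}$ queries predict the entire output state, in trace norm, for every input without a reference (Corollary 1). This is polynomially cheaper than process tomography in diamond norm.

*A few features known in advance (non-example).* One prescribed feature can be measured directly with $O(1/\epsilon^2)$ queries. Channel shadows are useful when the features are numerous or not yet known.

### E. Matching information-theoretic lower bounds

Algorithm 1 always sends half of a maximally entangled state into the channel. Our main result is that no more elaborate use of the channel helps.

**Theorem 2 (informal version).** *Let $\log(2M)\lesssim d$. Every protocol of coherence length $t$, however adaptive, needs $\Omega(N_\star)$ queries in each of the following cases.*

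*(a) $B\lesssim\min\{m,1/\epsilon\}$, even if only product features are requested.*

*(b) $m\ge d$ and $B\lesssim\min\{m,\,m/(d\epsilon^2)\}$.*

Case (a) settles fidelity prediction for every output dimension. Case (b) covers every $B$ once $m\ge Bd$. Hence (2) is the best possible bound in terms of $d,B,M,\epsilon$ and $t$.

Theorem 1 of [1] constrains observables only through $\mathrm{tr}(O^2)\le B$. For channels, rescaling by $\sqrt B$ reduces that formulation to product features of size one. Writing $S=B\log(2M)/\epsilon^2$ for the cost of a state shadow, the cost of a channel shadow is therefore
$$\Theta\big(dS+(d^2S)^{2/3}\big)\qquad\text{for all } m\ge2,\quad \epsilon\lesssim\sqrt B,\quad \log(2M)\lesssim d.$$

Theorem 2 follows from a general limit on adaptive experiments.

**Theorem 3 (informal version).** *Parametrize channels near the completely depolarizing channel by $J=(\mathbb I+\Delta)/m$. For the classical record of any $N$-query protocol, the Fisher information matrix with respect to $\Delta$ has trace at most $240N^{3/2}$, in all dimensions.*

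This explains the exponent. For a qubit output, positivity allows each coordinate of a random $\Delta$ to have variance of order $1/d$. The record then contains $O(N^{3/2}/d)$ bits about $\Delta$. A useful shadow must be ready for order $d$ independent questions, so $N^{3/2}/d\gtrsim d$.

## II. Discussion

### A. Related work

*Process shadows.* Kunjummen et al. [3] and Levy et al. [4] apply state shadows to the Choi state, which gives $O(d^2Bs)$ queries. Theorem 2 with $t=1$ shows that this is optimal without quantum memory, in the stated range. For unitary channels, Li et al. [5] obtained a cost linear in $d$. He et al. [6] proved the tight bound $\Theta(\min\{d/\epsilon^2,d^{3/2}/\epsilon\})$ for one feature of bounded size. As far as we know, theirs was also the best lower bound for general channels under unrestricted access.

*Collective shadows of states.* Grier et al. treated pure states [7]. The mixed-state rate $B^{2/3}/\epsilon^{4/3}$ is due to Pelecanos, Spilecki and Wright [8], with a simpler estimator in [9]. Their variance bounds, applied to the Choi state and combined with median of means, would give (2) with an extra factor $\log^{1/3}M$ in the middle term. Svetlichnyy proved the lower bound for states and conjectured the sharper dependence on $M$ [10]. We derive the concentration estimate that we need directly.

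*Fisher information.* Bounds on its trace go back to Gill and Massar [11]. The $\sqrt t$ gain from measuring $t$ copies of a state was identified by Chen, Li and Liu [12], and made tight through Fisher information in [13, 14]. For channels, [16, 17] treat adaptive tomography with a measurement after every query. We pass from Fisher information to mutual information by the log-Sobolev method of Aras et al. [15], as is done in [13]; see also [16].

*Other ingredients.* Disclosing the features only after the measurement, as a device for lower bounds, comes from [1]. Combining an entropy chain rule with Pinsker's inequality is familiar from de Finetti theorems [22]. Lemma 5 is in the spirit of the Pimsner–Popa index bound [23] and uses the near-orthogonality of permutation operators [24].

### B. Summary of channel shadows

For a single output fidelity at fixed accuracy, the costs are as follows.

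| Setting | Queries | Source |
|---|---|---|
| Unitary channel | $\Theta(d)$ | [5, 6] |
| Any channel, unrestricted protocol | $\Theta(d^{4/3})$ | this work |
| Any channel, coherence length $t$ | $\Theta(d^{4/3}+d^2/\sqrt t)$ | this work |
| Any channel, no quantum memory | $\Theta(d^2)$ | [3, 4] and Theorem 2 |

If Choi states may be stored until the feature is known, $O(d)$ queries suffice, by the variance bound (3) below. Making the record classical thus has a polynomial price. For fidelities of states there is no such price [1].

### C. Outlook

*Large observables at low accuracy.* Keep the constraint $\|O\|_\infty\le1$ and let $m=d$. We have not shown that the dependence on $B$ is optimal when $B\gg1/\epsilon^2$, or when $B\gg1/\epsilon$ and only product features are allowed.

*Very many features.* We do not know whether the exponent $10/3$ in Corollary 1 is optimal.

*Computation.* Our results concern queries and storage. We make no claim about gate counts or classical running time.

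## Appendix A: Proof of Theorem 1

Logarithms are natural, $\|\cdot\|_p$ is the Schatten norm, and $C,c,c'$ are positive absolute constants.

### 1. Features and protocols

Let $\sigma_{\rm in}$ be the input marginal of $\sigma$ in (1). Since $\mathbb I\pm O\ge0$, we have $\pm X\le\sigma_{\rm in}^T\otimes\mathbb I$. Hence $X=aO'a$ with $a=(\sigma_{\rm in}^T)^{1/2}\otimes\mathbb I$ and $\|O'\|_\infty\le1$. It follows that $X^2\le a^2$, so every feature has size at most $m$. Moreover, $A=dX$ satisfies
$$\mathrm{tr}(A\rho)=\mathrm{tr}(XJ),\qquad\|A\|_\infty\le d,\qquad\mathrm{tr}(A^2\rho)\le d.\tag{3}$$

A *protocol* proceeds in rounds. Each round is an arbitrary quantum circuit that calls $\mathcal E$ and ends with a measurement. The circuit and its number of calls may depend on all earlier outcomes. There are at most $t$ calls per round and at most $N$ in total. The *record* $x$ is the list of all outcomes.

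An *$(M,B,\epsilon)$-shadow protocol* also has a prediction rule, which sees only $x$ and a list of $M$ features of size at most $B$. For every channel and every such list, all predictions must be $\epsilon$-accurate with probability at least $2/3$.

### 2. The collective measurement

Let $\Pi_\lambda$ be the Schur–Weyl projectors on $(\mathbb C^D)^{\otimes t}$, and let $\ell=\ell(\lambda)\le D$ be the number of rows of $\lambda$. Let $\gamma_\ell$ be the Gaussian law on $\mathbb C^{D\times\ell}$ with density proportional to $e^{-\mathrm{tr}\,GG^\dagger}$.

The operator $\int\Pi_\lambda(GG^\dagger)^{\otimes t}\,d\gamma_\ell$ commutes with all permutations and all $U^{\otimes t}$, so it equals $c_\lambda\Pi_\lambda$. Since $GG^\dagger$ has rank $\ell(\lambda)$ almost surely, $c_\lambda>0$. Therefore
$$E(\lambda,dG)=c_\lambda^{-1}\,\Pi_\lambda(GG^\dagger)^{\otimes t}\,\gamma_\ell(dG)\tag{4}$$
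is a POVM. This is the measurement applied to each batch.

**Fact 1** ([8]; see [9, Sec. 1.2]). *For every state $\rho$, $\sum_\lambda\ell(\lambda)\,\mathrm{tr}(\Pi_\lambda\rho^{\otimes t})\le2\sqrt t$.*

**Lemma 1.** *Measure $\rho^{\otimes t}$ with (4) and set $Y=GG^\dagger-\ell\,\mathbb I$. For Hermitian $\Theta$ with $\|\Theta\|_\infty\le1/2$,*
$$\mathbb E\exp\big(\mathrm{tr}[\Theta(Y-t\rho)]-\ell\|\Theta\|_2^2\big)\le\exp\big(2t\,\mathrm{tr}(\Theta^2\rho)\big).$$

*Proof.* Let $R=(\mathbb I-\Theta)^{-1}$. Substituting $G\mapsto R^{1/2}G$ in the Gaussian integral gives
$$\int e^{\mathrm{tr}(\Theta GG^\dagger)}E(\lambda,dG)=(\det R)^\ell\,\Pi_\lambda R^{\otimes t}.$$
For $|y|\le1/2$ we have $-\log(1-y)\le y+y^2$ and $(1-y)^{-1}\le1+y+2y^2$. The first inequality gives $\log\det R\le\mathrm{tr}\,\Theta+\|\Theta\|_2^2$. Summing over $\lambda$ and using the second,
$$\mathbb E\,e^{\mathrm{tr}(\Theta Y)-\ell\|\Theta\|_2^2}\le(\mathrm{tr}\,R\rho)^t\le e^{t\,\mathrm{tr}(\Theta\rho)+2t\,\mathrm{tr}(\Theta^2\rho)}.\qquad\square$$

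### 3. Feature prediction using channel shadows

**Theorem 4 (Detailed restatement of Theorem 1).** *Let $B\ge1$ and $0<\epsilon\le1$. Algorithm 1, with a suitable batch size, is an $(M,B,\epsilon)$-shadow protocol with coherence length $t$ and $N\le CN_\star$ queries. If $t\ge\log(2M)$, its record can be taken to have $O(N_\star\log D)$ bits.*

*Proof.* Use batches of size $t_0=\min\{t,\lceil N_\star\rceil\}$, and put
$$V=2d+12d^2B/\sqrt{t_0}.$$
Let $p$ be the least even integer with $p\ge\log(12M)$. Let $N$ be the least multiple of $t_0$ with $N\ge e^2pV/\epsilon^2$. Since $d^2Bs/\sqrt{N_\star}\le(d^2Bs)^{2/3}$, we have $N\le CN_\star$.

By Fact 1 and Markov's inequality, the event $\mathcal G=\{\sum_k\ell_k\le12N/\sqrt{t_0}\}$ has probability at least $5/6$. Fix a feature and let $Z=\mathrm{tr}[X(\hat J-J)]$. Apply Lemma 1 to each batch with $\Theta=\theta dX$. By independence and (3),
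$$\mathbb E\big[1_{\mathcal G}\,e^{N\theta Z}\big]\le e^{N\theta^2V}\qquad\text{for }|\theta|\le1/(2d).$$
The choice $\theta=\sqrt{p/(NV)}$ is allowed, because $N\ge pV$ and $V\ge2d$. From $|z|^p\le(p/e\alpha)^p(e^{\alpha z}+e^{-\alpha z})$ with $\alpha=N\theta$ we obtain
$$\mathbb E[1_{\mathcal G}Z^p]\le2(pV/N)^{p/2}\le2(\epsilon/e)^p.\tag{5}$$
Thus $\Pr[\mathcal G\text{ and }|Z|>\epsilon]\le2e^{-p}\le1/(6M)$. A union bound over the features proves the first claim.

For storage we use Tchakaloff's theorem [25]. It states that a probability measure on $\mathbb R^r$ with finite moments up to degree $k$ shares those moments with one supported on at most $\binom{r+k}{k}\le(r+1)^k$ points. Replace each $\gamma_\ell$ in this way, with $k=2t_0+2p$ and $r\le2D^2$. This preserves the normalization of (4), the law of $\lambda$, and the left side of (5). A batch now has at most $2^{t_0}(2D^2+1)^{2t_0+2p}$ outcomes. If $t\ge\log(2M)$, then $p=O(t_0)$, and the storage bound follows. $\square$

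**Corollary 1.** *For $m=d$, order $d^3/\epsilon^2+d^{10/3}/\epsilon^{4/3}$ queries yield a linear map $\hat{\mathcal E}$ such that, with probability at least $2/3$, $\|\hat{\mathcal E}(\sigma)-\mathcal E(\sigma)\|_1\le\epsilon$ for all states $\sigma$ on $\mathbb C^d$.*

*Proof.* Let $\hat{\mathcal E}$ have Choi matrix $\hat J$. The prediction error is a Hermitian form in the input vector and is linear in $O$. Take a $\frac14$-net of unit vectors of size at most $9^{2d}$, and a $\frac12$-net of Hermitian contractions of size at most $5^{d^2}$. The largest error is at most four times the largest error on these nets. Apply Theorem 4 with $t=\infty$, $B=d$, $\log M=O(d^2)$ and accuracy $\epsilon/4$. Mixed inputs follow by convexity. $\square$

## Appendix B: Proof of Theorem 2

### 1. Detailed statement and proof idea

**Theorem 5 (Detailed restatement of Theorem 2).** *There is an absolute constant $c>0$ with the following property. Let $1\le B\le m$, $0<\epsilon\le c$ and $\log(2M)\le cd$. Suppose that*

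*(a) $B\le c/\epsilon$, or*

*(b) $m\ge d$ and $B\le cm/(d\epsilon^2)$.*

*Then every $(M,B,\epsilon)$-shadow protocol with coherence length $t$ makes $N=\Omega(N_\star)$ queries. In case (a) this holds even if all features consist of a pure input, no reference, and a projector of rank at most $B$.*

*Proof idea.* We draw a Gaussian perturbation of the completely depolarizing channel and split it into many independent blocks. A decoding argument shows that the record carries order $\log M$ bits about every block. Theorem 3 limits the sum of these amounts.

The hard channels have output dimension $m_0\le m$, a power of two. We embed them by appending qubits in the state $|0\rangle$ and extending observables by zero. Define
$$\mathcal V=\{\Delta=\Delta^\dagger\text{ on }\mathbb C^d\otimes\mathbb C^{m_0}:\ \mathrm{tr}_{\rm out}\Delta=0\},\qquad\mathcal K=\{\Delta\in\mathcal V:\ \|\Delta\|_\infty\le\tfrac12\},$$
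and give $\mathcal V$ the Hilbert–Schmidt inner product. For $\Delta\in\mathcal V$ with $\|\Delta\|_\infty\le1$, let $\mathcal E_\Delta$ be the channel with Choi matrix $(\mathbb I+\Delta)/m_0$.

Let $p(x|\Delta)$ be the law of the record. The trace of its Fisher information matrix is
$$\mathcal F(\Delta)=\sum_x\frac{\|\nabla p(x|\Delta)\|_2^2}{p(x|\Delta)},$$
with the gradient taken in $\mathcal V$. For continuous records, read $p$ as a density with respect to the law at $\Delta=0$, and read sums as integrals. Appendix C proves the following bound.

**Theorem 6 (Detailed restatement of Theorem 3).** *For every protocol with $N$ queries and coherence length $t$, and every $\Delta\in\mathcal K$,*
$$\mathcal F(\Delta)\le240\,N\min\{\sqrt N,\sqrt t,\,dm_0\}.$$

We also need two Gaussian estimates. Let $g$ have independent $N(0,v)$ coordinates in an orthonormal basis of a $\kappa$-dimensional space of Hermitian $r\times r$ matrices. Then
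$$\Pr\big[\|g\|_2<\tfrac34\sqrt{v\kappa}\big]\le e^{-\kappa/32},\qquad\Pr\big[\|g\|_\infty>8\sqrt{vr}\big]\le2e^{-3r}.\tag{6}$$
The first is the usual $\chi^2$ tail bound. For the second, $\langle z|g|z\rangle$ is Gaussian with variance at most $v$ for each unit vector $z$. A union bound over a $\frac14$-net then bounds the probability by $9^{2r}\cdot2e^{-8r}$.

### 2. Description of the communication protocol

Subsection 4 constructs pairwise orthogonal subspaces $\mathcal W_1,\dots,\mathcal W_Q\subset\mathcal V$ of a common dimension $\kappa\ge d/2$, and a number $\eta>0$, with three properties.

* **(R1)** Let $H$ be a uniformly random unit vector in $\mathcal W_q$. With probability at least $1-3e^{-d/64}$, there are at most two allowed features, depending only on $H$, whose $\epsilon$-accurate values on $\mathcal E_\Delta$ determine $\mathrm{tr}(H\Delta)$ to within $\eta$.
* **(R2)** The number $v=64\eta^2/\kappa$ satisfies $v\,dm_0\le1/256$.
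* **(R3)** $Q/v\ge c'd^2B/\epsilon^2$.

Let $\Gamma\in\mathcal V$ have independent $N(0,v)$ coordinates, and let $\Gamma_q$ be its component in $\mathcal W_q$. The unknown channel is $\mathcal E_\Delta$, where $\Delta$ is the point of $\mathcal K$ nearest to $\Gamma$. By (R2) and (6), $\Delta=\Gamma$ except with probability $2e^{-3d}$.

We may assume $M\ge32$. Otherwise, a constant number of repetitions and medians gives a protocol for $32$ features with the same coherence length. Put $L=\lfloor M/2\rfloor$, fix $q$, and consider the following game.

1. Alice draws a codebook $g_1,\dots,g_L$ of independent Gaussians distributed like $\Gamma_q$, and a uniform message $j\in\{1,\dots,L\}$.
2. She sets $\Gamma_q=g_j$ and draws the rest of $\Gamma$ independently.
3. Bob queries $\mathcal E_\Delta$ and obtains the record $x$.
4. The codebook is disclosed. Bob uses (R1) to estimate $\mathrm{tr}(H_l\Delta)$ for each $H_l=g_l/\|g_l\|_2$. He outputs the index with the largest estimate.

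### 3. Information-theoretic analysis

**Lemma 2.** *If $c$ is small enough, then $I(\Gamma:x)\ge\frac Q8\log(2M)$.*

*Proof.* We have $\mathrm{tr}(H_j\Gamma)=\|g_j\|_2$, while $\mathrm{tr}(H_l\Gamma)$ is $N(0,v)$ for $l\ne j$. Except with probability $(4L+3)e^{-d/64}$, we therefore have $\Delta=\Gamma$, the features in (R1) exist for all $l$, and
$$\mathrm{tr}(H_j\Gamma)\ge\tfrac34\sqrt{v\kappa},\qquad\mathrm{tr}(H_l\Gamma)\le\tfrac14\sqrt{v\kappa}\quad(l\ne j).$$
The exceptional probability is at most $1/6$, because $\log(2M)\le cd$.

Conditioned on Alice's choices, the channel and the features are fixed, so the predictions succeed with probability at least $2/3$. Since $\eta=\frac18\sqrt{v\kappa}$, Bob recovers $j$ with probability at least $\frac56\cdot\frac23>\frac12$.

The message is independent of the codebook, and $x$ depends on the two only through $\Gamma_q$. Fano's inequality gives
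$$I(\Gamma_q:x)\ge I(j:x\,|\,g_1,\dots,g_L)\ge\tfrac12\log L-\log2\ge\tfrac18\log(2M).$$
The joint law of $(\Gamma,x)$ is the same for every $q$. The blocks are independent, so $I(\Gamma:x)\ge\sum_qI(\Gamma_q:x)$. $\square$

**Lemma 3.** $I(\Gamma:x)\le\frac v2\sup_{\Delta\in\mathcal K}\mathcal F(\Delta)$.

*Proof.* The Gaussian log-Sobolev inequality [26] states that, for positive Lipschitz $h$,
$$\mathbb E[h\log h]-\mathbb E[h]\log\mathbb E[h]\le\frac v2\,\mathbb E\frac{\|\nabla h\|_2^2}{h}.$$
Take $h(\Gamma)=p(x|\Delta(\Gamma))$. Projection onto the convex set $\mathcal K$ is $1$-Lipschitz, so $\|\nabla h\|_2\le\|\nabla p(x|\Delta)\|_2$ almost everywhere. Summing over $x$ gives the claim. $\square$

Lemmas 2 and 3, Theorem 6 and (R3) combine to give
$$N\min\{\sqrt N,\sqrt t,\,dm_0\}=\Omega(d^2Bs).\tag{7}$$
This yields the second and third terms of (2). For the first term, note that the protocol also handles $B=1$. This value falls under case (a), where the construction below has $m_0=2$. Then (7) gives $N=\Omega(ds)$. To finish the proof of Theorem 5, it remains to construct the blocks.

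### 4. Detailed construction of the blocks and features

The hypothesis $\log(2M)\le cd$ lets us assume that $d$ exceeds any fixed constant.

*Case (a).* Let $m_0$ be the largest power of two not exceeding $\min\{2B,m\}$. Then $m_0\ge\max\{B,2\}$. For each index $k\le d/2$ and each Pauli string $P\ne\mathbb I$ on the output, set
$$\mathcal W_{k,P}=\big\{(|w\rangle\langle k|+|k\rangle\langle w|)\otimes P:\ w\text{ real and supported on indices}>d/2\big\}.$$
These subspaces are orthogonal, with $\kappa=d/2$ and $Q=d(m_0^2-1)/2$.

A unit vector in $\mathcal W_{k,P}$ has the form $H=(|w\rangle\langle k|+|k\rangle\langle w|)\otimes P/\sqrt{2m_0}$ with $\|w\|=1$. Use the two inputs $(|k\rangle\pm|w\rangle)/\sqrt2$ and the projector $(\mathbb I+P)/2$, whose rank is $m_0/2\le B$. The two feature values differ by $\mathrm{tr}(H\Delta)/\sqrt{2m_0}$.

Thus (R1) holds with $\eta=2\sqrt{2m_0}\,\epsilon$, and $v=1024\,m_0\epsilon^2/d$. We get $v\,dm_0\le4096c^2$, which is (R2) for small $c$. We also get $Q/v=\Omega(d^2m_0/\epsilon^2)$, which is (R3).

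*Case (b).* Let $k$ be the largest power of two not exceeding $\min\{m/B,d/2\}$. Let $m_0$ be the largest power of two not exceeding $kB$. The hypotheses give
$$B/2<m_0/k\le B,\qquad d/8\le m_0\le m,\qquad\epsilon^2d/k\le\max\{2c,4c^2\}.$$
Split the input basis into $d/k$ groups of size $k$. For each pair of groups, let $\mathcal W$ consist of the elements of $\mathcal V$ supported on the two off-diagonal blocks joining them. These elements act on a space of dimension $r=2km_0\ge d/4$. We have
$$\kappa=2k^2(m_0^2-1)\ge\tfrac38r^2\ge d/2,\qquad Q=\binom{d/k}{2}\ge\frac{d^2}{4k^2}.$$

By (6), a random unit $H\in\mathcal W$ satisfies $\|H\|_\infty\le18/\sqrt r$, except with probability $3e^{-d/64}$. Take as input the maximally entangled state between a reference and the span of the two groups. Take $O=\sqrt r\,H/18$. Then $X=O/(2k)$ has size at most $m_0/k\le B$, and the feature value is $\mathrm{tr}(H\Delta)/(18\sqrt r)$.

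Thus (R1) holds with $\eta=18\sqrt r\,\epsilon$, and $v\le C\epsilon^2/(km_0)$. We get $v\,dm_0\le C\epsilon^2d/k$, which is (R2) for small $c$. Finally, $Q/v=\Omega(d^2m_0/(k\epsilon^2))$, which is (R3). $\square$

## Appendix C: Proof of Theorem 3

The gradient of the log-likelihood is a matrix, and we must bound its mean squared Hilbert–Schmidt norm. We first reduce to channels with one-bit outputs. We then control each eigenvalue by introducing a probe system prepared in the leading eigenspace. A large eigenvalue forces the probe to carry much information about the outputs. A symmetry argument shows that it carries little, whatever the dimension.

### 1. From adaptive protocols to causal states

Write $m$ for $m_0$ in this appendix. Consider one round with $N$ queries, and let $I_i,O_i$ be the input and output spaces of query $i$.

**Fact 2** ([20, 21]). *There are operators $T_x\ge0$ on $I_1O_1\cdots I_NO_N$ such that outcome $x$ has probability $\mathrm{tr}(T_xJ^{\otimes N})$. There are also operators $C_i\ge0$ on $I_1O_1\cdots I_i$ with*
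$$\sum_xT_x=C_N\otimes\mathbb I_{O_N},\qquad\mathrm{tr}_{I_i}C_i=C_{i-1}\otimes\mathbb I_{O_{i-1}},\qquad\mathrm{tr}\,C_1=1.$$

Put $\tau_x=T_x/\mathrm{tr}\,T_x$, and draw $x$ from $p(x|0)=m^{-N}\mathrm{tr}\,T_x$. Fact 2 says that $\bar\tau=\mathbb E\,\tau_x$ is *causal*: in its marginal on $I_1O_1\cdots I_iO_i$, the system $O_i$ is maximally mixed and independent of the rest. Later inputs may be correlated with $O_i$, which is how adaptivity appears.

Since $p(x|\Delta)=p(x|0)\,\mathrm{tr}[\tau_x(\mathbb I+\Delta)^{\otimes N}]$, we have
$$\mathcal F(0)=\mathbb E\,\|\Pi_{\mathcal V}(R_x)\|_2^2,\qquad R_x=\sum_{i=1}^N(\tau_x)_{I_iO_i}.\tag{8}$$
Here $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$, and the marginals are added as matrices on $\mathbb C^d\otimes\mathbb C^m$.

The central estimate concerns the case where every output is a sign.

**Lemma 4.** *Let $A_1,\dots,A_N$ be quantum systems of equal dimension and let $b_1,\dots,b_N\in\{\pm1\}$ be classical. Let $\tau_x$ be a random state of these systems. Suppose that in $\bar\tau=\mathbb E\,\tau_x$, each $b_i$ is uniform and independent of $A_1b_1\cdots A_{i-1}b_{i-1}A_i$. Define the Hermitian matrix $S_x$ by*
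$$\mathrm{tr}(S_xH)=\sum_i\mathrm{tr}(\tau_x\,b_iH_{A_i})\quad\text{for all }H.$$
*Then $\mathbb E\|S_x\|_2^2\le20N^{3/2}$.*

*Proof of Theorem 6, assuming Lemma 4.*

**Step 1: one round at $\Delta=0$.** Let $m=2^q$. Expand $\Pi_{\mathcal V}(R_x)$ in output Pauli strings. Group the strings by the position $j$ and the value $P$ of their last non-identity letter. This gives the orthogonal decomposition
$$\Pi_{\mathcal V}(R_x)=\sum_{j=1}^q\sum_{P}\frac{S_x^{j,P}\otimes P\otimes\mathbb I^{\otimes(q-j)}}{2^{q-j+1}},\qquad S_x^{j,P}=\mathrm{tr}_{j,\dots,q}(R_xP_j).$$
Fix $j$ and $P$. Let $A_i$ consist of $I_i$ and the first $j-1$ qubits of $O_i$. Let $b_i$ be the result of measuring $P$ on qubit $j$, and discard the remaining qubits. By causality, Lemma 4 applies to $S_x^{j,P}$. Hence
$$\mathcal F(0)=\sum_{j,P}2^{-(q-j+1)}\,\mathbb E\|S_x^{j,P}\|_2^2\le60N^{3/2}.$$

For a second bound, use the orthonormal basis of $\mathcal V$ formed by normalized Pauli strings $H$. It has fewer than $(dm)^2$ elements, each with $H^2=\mathbb I/(dm)$. Write $H_i$ for $H$ acting on $I_iO_i$. Then
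$$\mathbb E\,[\mathrm{tr}(R_xH)]^2\le\mathrm{tr}\Big[\bar\tau\Big(\sum_iH_i\Big)^2\Big]=\frac N{dm}.$$
The cross terms vanish because $\mathrm{tr}_{\rm out}H=0$ and $\bar\tau$ is causal. Thus $\mathcal F(0)\le Ndm$.

**Step 2: several rounds.** The gradient of the log-likelihood is the sum of the conditional gradients of the rounds. Each has mean zero given the earlier outcomes, so their mean squared norms add. If the rounds use $t_1,t_2,\dots$ queries, Step 1 gives
$$\mathcal F(0)\le\mathbb E\sum_l\min\{60t_l^{3/2},\,t_l\,dm\}\le60N\min\{\sqrt N,\sqrt t,\,dm\}.$$

**Step 3: general $\Delta\in\mathcal K$.** For small $H\in\mathcal V$ we have $\mathcal E_{\Delta+H}=\frac12\mathcal E_{2\Delta}+\frac12\mathcal E_{2H}$. Modify the protocol by tossing an unrecorded fair coin at each query. On heads, make the query. On tails, apply the fixed channel $\mathcal E_{2\Delta}$ instead and make a dummy query.

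The new protocol has the same $N$ and $t$, and its law satisfies $p'(x|2H)=p(x|\Delta+H)$. Therefore $\mathcal F(\Delta)=4\mathcal F'(0)$, and Step 2 completes the proof. $\square$

### 2. The information carried by one probe

Let $D(\cdot\|\cdot)$ denote quantum relative entropy. Let $\mathcal T$ be the twirl that conjugates every $a$-dimensional system by the same Haar-random unitary.

**Lemma 5.** *Let $a\ge2N$. Let $\tau$ be a state on $(\mathbb C^a)^{\otimes N}$, and let $\sigma$ be a state on one further system $P\cong\mathbb C^a$ with $\|\sigma\|_\infty\le1/h$. Then*
$$D\big(\mathcal T(\tau\otimes\sigma)\,\big\|\,\mathcal T(\tau)\otimes\mathbb I/a\big)\le\log K_h,\qquad K_h=2(1+N/h^2).$$

*Proof.* Call the two states $\omega$ and $\nu$. By Schur–Weyl duality, both lie in the $*$-algebra $\mathcal A$ spanned by permutations of the $N+1$ systems.

Let $F_0=\mathbb I$, and for $i\ge1$ let $F_i$ swap system $i$ with $P$. Every $Z\in\mathcal A$ can be written as $Z=\sum_{i=0}^NZ_iF_i$, where each $Z_i$ acts trivially on $P$. Put $z_i=\mathrm{tr}(\tau Z_iZ_i^\dagger)^{1/2}$.

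Twirling does not change expectations of elements of $\mathcal A$. Writing $\sigma_i$ for $\sigma$ acting on system $i$, we get
$$\mathrm{tr}(\omega Z)=\mathrm{tr}(\tau Z_0)+\sum_{i=1}^N\mathrm{tr}(\tau Z_i\sigma_i).$$
Two applications of the Cauchy–Schwarz inequality give
$$|\mathrm{tr}(\omega Z)|^2\le\Big(z_0+\frac1h\sum_{i=1}^Nz_i\Big)^2\le\Big(1+\frac N{h^2}\Big)\sum_{i=0}^Nz_i^2 .$$

Next, $\mathrm{tr}(\nu ZZ^\dagger)=\sum_{i,k}\mathrm{tr}(\tau Z_iG_{ik}Z_k^\dagger)$, where $G_{ik}=\mathrm{tr}_P(F_iF_k)/a$. We have $G_{ii}=\mathbb I$, and for $i\ne k$ the operator $aG_{ik}$ is unitary. Therefore
$$\mathrm{tr}(\nu ZZ^\dagger)\ge\sum_iz_i^2-\frac1a\sum_{i\ne k}z_iz_k\ge\Big(1-\frac Na\Big)\sum_iz_i^2\ge\frac12\sum_iz_i^2 .$$
Together, these estimates show that
$$|\mathrm{tr}(\omega Z)|^2\le K_h\,\mathrm{tr}(\nu ZZ^\dagger)\qquad\text{for all }Z\in\mathcal A.$$

Taking $Z$ to be the projector onto $\ker\nu$ shows that the support of $\omega$ lies in that of $\nu$. Taking $Z=\nu^{-1}\omega$, with the inverse on the support, gives $\mathrm{tr}(\omega^2\nu^{-1})\le K_h$. The Petz–Rényi divergence is nondecreasing in its order, so $D(\omega\|\nu)\le\log\mathrm{tr}(\omega^2\nu^{-1})\le\log K_h$. $\square$

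### 3. Proof of Lemma 4

Embedding each $A_i$ in a larger space only pads $S_x$ with zeros. We may therefore assume that the dimension is $a\ge2N$. Let $\lambda_h(x)$ be the $h$-th largest eigenvalue of $S_x$. We claim that
$$\Pr[\lambda_h\ge u]\le K_h\,e^{-u^2/(2N)}\qquad\text{for all }u>0.\tag{9}$$

Suppose the event $\Omega=\{\lambda_h\ge u\}$ has probability $\beta>0$. Let $\sigma_x$ be $1/h$ times the projector onto $h$ leading eigenvectors of $S_x$, placed on a probe $P$. Define
$$\omega=\mathcal T\big(\mathbb E[\tau_x\otimes\sigma_x\,|\,\Omega]\big),\qquad\nu=\mathcal T\big(\mathbb E[\tau_x\,|\,\Omega]\big)\otimes\frac{\mathbb I}a,\qquad\bar\nu=\mathcal T(\bar\tau)\otimes\frac{\mathbb I}a,$$
where the twirl leaves the signs untouched. We bound $D(\omega\|\bar\nu)$ from both sides.

*Upper bound.* Apply Lemma 5 for each value of $x$ and of the signs. Joint convexity gives $D(\omega\|\nu)\le\log K_h$. Since $\beta\nu\le\bar\nu$, operator monotonicity of the logarithm gives
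$$D(\omega\|\bar\nu)\le\log(K_h/\beta).\tag{10}$$

*Lower bound.* Let $\mathsf H_i$ denote the systems $PA_1b_1\cdots A_{i-1}b_{i-1}A_i$, and let $\pi$ be the uniform state of a sign. The hypothesis on $\bar\tau$ is preserved by the twirl, so $\bar\nu_{\mathsf H_ib_i}=\bar\nu_{\mathsf H_i}\otimes\pi$. Consequently,
$$D(\omega_{\mathsf H_ib_i}\|\bar\nu_{\mathsf H_ib_i})=D(\omega_{\mathsf H_i}\|\bar\nu_{\mathsf H_i})+D(\omega_{\mathsf H_ib_i}\|\omega_{\mathsf H_i}\otimes\pi).$$
By data processing, adjoining $A_{i+1}$ cannot decrease the left side. Iterating over $i$ yields
$$D(\omega\|\bar\nu)\ge\sum_{i=1}^ND(\omega_{\mathsf H_ib_i}\|\omega_{\mathsf H_i}\otimes\pi).$$

Let $F_i$ swap $A_i$ with $P$, and put $\mu_i=\mathrm{tr}(\omega\,b_iF_i)$. The observable $b_iF_i$ has norm one and has mean zero in $\omega_{\mathsf H_i}\otimes\pi$. By Pinsker's inequality, the $i$-th summand above is at least $\mu_i^2/2$. The observable is also invariant under the twirl, so
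$$\sum_i\mu_i=\mathbb E[\mathrm{tr}(S_x\sigma_x)\,|\,\Omega]\ge u.$$
Hence $D(\omega\|\bar\nu)\ge u^2/(2N)$. Together with (10), this proves (9).

*Summing over eigenvalues.* Integrating (9) gives $\mathbb E(\lambda_h)_+^2\le2N(1+\log K_h)$. For $h\le\sqrt N$ we have $K_h\le4N/h^2$. Also
$$\sum_{h\le\sqrt N}\log(N/h^2)\le\int_0^{\sqrt N}\log(N/y^2)\,dy=2\sqrt N.$$
It follows that
$$\sum_{h\le\sqrt N}\mathbb E(\lambda_h)_+^2\le2(3+\log4)N^{3/2}\le9N^{3/2}.$$

For the remaining eigenvalues, use $\|S_x\|_1\le N$. It implies $(\lambda_h)_+\le N/h<\sqrt N$ for $h>\sqrt N$, and hence $\sum_{h>\sqrt N}(\lambda_h)_+^2\le N^{3/2}$.

The positive eigenvalues thus contribute at most $10N^{3/2}$ to $\mathbb E\|S_x\|_2^2$. Replacing every $b_i$ by $-b_i$ gives the same bound for the negative eigenvalues. $\square$

## References

[1] H.-Y. Huang and R. Kueng. Predicting features of quantum systems from very few measurements. arXiv:1908.08909.

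[2] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 1050 (2020).

[3] J. Kunjummen, M. C. Tran, D. Carney and J. M. Taylor. Shadow process tomography of quantum channels. *Phys. Rev. A* 107, 042403 (2023).

[4] R. Levy, D. Luo and B. K. Clark. Classical shadows for quantum process tomography on near-term quantum computers. *Phys. Rev. Research* 6, 013029 (2024).

[5] Z. Li, C. Yi, Y. Zhou and H. Zhu. Nearly query-optimal classical shadow estimation of unitary channels. *PRX Quantum* (2025).

[6] E. He, Z. Li, N. Scully, S. Zhou and Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.

[7] D. Grier, H. Pashayan and L. Schaeffer. Sample-optimal classical shadows for pure states. *Quantum* 8, 1373 (2024).

[8] A. Pelecanos, J. Spilecki and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.

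[9] A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[10] P. Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.

[11] R. D. Gill and S. Massar. State estimation for large ensembles. *Phys. Rev. A* 61, 042312 (2000).

[12] S. Chen, J. Li and A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.

[13] U. Keskin, J. Luo, M. Majid and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

[14] A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.

[15] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT 2019.

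[16] K. Chen and A. Oufkir. Near-optimal incoherent tomography of low-rank quantum channels. arXiv:2609.23752.

[17] C. Bravo-Prieto, W. Gong and A. A. Mele. Quantum memory advantage for quantum process tomography. arXiv:2607.13476.

[18] A. A. Mele and L. Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214.

[19] K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.

[20] G. Gutoski and J. Watrous. Toward a general theory of quantum games. STOC 2007.

[21] G. Chiribella, G. M. D'Ariano and P. Perinotti. Theoretical framework for quantum networks. *Phys. Rev. A* 80, 022339 (2009).

[22] F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.

[23] M. Pimsner and S. Popa. Entropy and index for subfactors. *Ann. Sci. Éc. Norm. Supér.* 19, 57 (1986).

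[24] A. W. Harrow. Approximate orthogonality of permutation operators, with application to quantum information. arXiv:2309.00715.

[25] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 3035 (2006).

[26] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061 (1975).
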